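# The Exact Approximation Threshold for Sparse Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xiu and Qi showed that the hard-margin dual with an $\ell_0$ penalty is the stationary dual of the 0/1-loss support vector machine (SVM). Each of its local solutions belongs to a locally nice primal-dual pair. They left open how to solve this sparse SVM efficiently. We determine how far their local guarantee can be raised toward a global one. For data in the unit ball and penalty $\mu$, the polynomial-time approximation threshold is exactly $(1-\sqrt{2\mu})_+^2$, unless P = NP. Every smaller ratio is attained by a computable locally nice pair. Every larger ratio is NP-hard, even when a global solution of the 0/1-loss SVM is supplied. Under Gap-ETH, exceeding the threshold takes essentially as long as enumerating supports. We obtain the corresponding exact thresholds for the sparse duals of the hinge, squared-hinge and Huberized-hinge SVMs.

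## 1 Introduction

Counting nonzero variables has become a standard modelling device in optimization [1]. In support vector machines it is applied either to the features or to the samples, and this paper concerns the samples. Given $\mathbf x_i\in\mathbb R^n$ with labels $y_i\in\{-1,1\}$, a dual vector $\boldsymbol\alpha\in\mathbb R^m$ defines the normal vector

$$\mathbf w(\boldsymbol\alpha):=\sum_{i=1}^m\alpha_iy_i\mathbf x_i. \tag{1}$$

The samples with $\alpha_i\ne0$ are its support vectors. A sparse SVM (SSVM) keeps their number small by adding $\mu\|\boldsymbol\alpha\|_0$ to the dual objective of a convex SVM. The problem then becomes nonconvex, and the available theory mainly describes its local solutions. This paper determines how close an efficient algorithm can come to the global optimal value.

### 1.1 Literature review and motivation

On noisy data, the hinge-loss SVM has linearly many support vectors [2]. This motivates dual models with an explicit cardinality term, such as that of Zhou [3]. Building on stationary duality [4], Zhang, Xiu and Qi [5] identified the $\ell_0$-penalized hard-margin dual as the dual of the 0/1-loss SVM. They proved that (1) sends local dual solutions to local primal solutions, and they closed by asking how the dual can be solved efficiently. Their sequel [6] shows that this dual has a global solution only for separable data, which justifies further regularization such as a box constraint. It also matches global solutions when the dual penalty weights are suitably chosen. These results do not bound the quality of a computable solution for a prescribed $\mu$.

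A second line of work sparsifies a convex solution, by Maurey's sampling argument [7] or by greedy methods [8, 9, 10]. The lower bounds in that line exhibit data for which no good sparse solution *exists*. They do not address whether a good sparse solution can be *found* when there is one. For sparse ridge regression, Yi and Li [11] recently obtained rank-dependent approximation ratios by rounding a convex relaxation.

The closest hardness results concern the restricted isometry property. Natarajan and Wu [12] proved gap hardness under the small-set expansion hypothesis, and Weed [13] proved NP-hardness for some constant gap. An exact threshold for SSVM needs more. It requires unit vectors with an arbitrarily large gap between cancellation and near-orthogonality, and the cancelling weights must be nonnegative and equal. We are not aware of any earlier hardness of approximation result for the dual problem of [5].

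### 1.2 Main contributions

Two questions remain. The *guarantee question* asks what fraction of the optimal dual value can be reached by a locally nice pair in polynomial time. The *limit question* asks whether more computation, a stronger notion of local optimality, or knowledge of the primal optimum can raise this fraction. Both are answered by the constant

$$\rho:=\left(\frac{(1-\theta_1)_+}{1-\theta_0}\right)^2, \tag{2}$$

where $\theta_0$ and $\theta_1$ are defined in Section 2 and evaluated in Table 1.

**Table 1.** The constants in (2), for data in the unit ball.

| Convex dual to which $\mu\Vert\boldsymbol\alpha\Vert_0$ is added | $\theta_0$ | $\theta_1$ |
|---|---|---|
| hard margin (the SSVM of [5]) | $0$ | $\sqrt{2\mu}$ |
| hinge, box $c\ge\sqrt{2\mu}$ | $\mu/c$ | $\sqrt{2\mu}$ |
| hinge, box $c\le\sqrt{2\mu}$ | $\mu/c$ | $\mu/c+c/2$ |
| squared hinge, ridge $\kappa$ | $\sqrt{2\mu\kappa}$ | $\sqrt{2\mu(\kappa+1)}$ |

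Our findings are as follows.

(i) Every ratio below $\rho$ is achieved in deterministic polynomial time, see Theorem 3.3. For the SSVM of [5], the output belongs to a locally nice pair.

(ii) Every ratio above $\rho$ is NP-hard, even for separable data, see Theorem 4.4. This is the main result. For margin $\gamma$ and input length $M$, enumeration solves the problem exactly in time $M^{O(1/\gamma^2)}$. Under Gap-ETH, no ratio above $\rho$ is possible in time $T(\gamma)M^{o(1/\gamma^2)}$, for any function $T$.

(iii) For the SSVM of [5], the lower bound survives when a global primal solution is given, see Corollary 5.1. An explicit example shows, with no complexity assumption, that optimality under exchanges of any fixed size guarantees no ratio above $\rho$, see Proposition 5.2.

Section 2 introduces the models. Section 3 attains the threshold and Section 4 proves it optimal. Section 5 draws the consequences for local duality, and Section 6 concludes.

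**Notation.** We write $[m]:=\{1,\dots,m\}$ and $x_+:=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$ and the $\ell_1$ norm is $\|\cdot\|_1$. The support of $\boldsymbol\alpha$ is $\{i\mid\alpha_i\ne0\}$, and $\|\boldsymbol\alpha\|_0$ is its size. The all-ones vector is $\mathbf 1$, and $\mathbf 1_A$ is the indicator vector of a set $A$.

## 2 Sparse SVMs and Their Approximation Ratios

This section recalls the primal-dual pair of [5], places the dual in a family of regularized models, and defines the threshold.

### 2.1 The 0/1-loss SVM and its dual problem

For $\lambda>0$, the 0/1-loss SVM is

$$\min_{\mathbf w,b}\ \tfrac12\|\mathbf w\|^2+\lambda\,\big|\{i\mid y_i(\langle\mathbf w,\mathbf x_i\rangle+b)<1\}\big|. \tag{$P_{0/1}$}$$

Put $G(\boldsymbol\alpha):=\frac12\|\mathbf w(\boldsymbol\alpha)\|^2-\langle\mathbf 1,\boldsymbol\alpha\rangle$. For $\mu>0$, the stationary dual is

$$\min_{\boldsymbol\alpha}\ G(\boldsymbol\alpha)+\mu\|\boldsymbol\alpha\|_0\quad\text{s.t.}\quad\langle\mathbf y,\boldsymbol\alpha\rangle=0,\ \ \boldsymbol\alpha\ge0. \tag{$D_{0/1}$}$$

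**Lemma 2.1** ([5, Lemma 3.3 and Theorem 3.4]). *A feasible $\boldsymbol\alpha$ is a local solution of $(D_{0/1})$ if and only if it minimizes $G$ over the feasible points whose support is contained in its own. In that case, let $b$ be a multiplier of the constraint $\langle\mathbf y,\boldsymbol\alpha\rangle=0$ in this convex program. Then $[\mathbf w(\boldsymbol\alpha);b]$ is a local solution of $(P_{0/1})$, and $\frac12\|\mathbf w(\boldsymbol\alpha)\|^2=-G(\boldsymbol\alpha)$.*

Such a primal-dual pair is called *locally nice*. The notion does not depend on $\mu$, and $\boldsymbol\alpha=0$ always qualifies. It therefore carries no guarantee on the objective value.

### 2.2 Regularized dual problems

Fix $\mu>0$, $\kappa\ge0$ and $c\in(0,\infty]$. We consider

$$\max_{\boldsymbol\alpha\in\mathcal F}\ H(\boldsymbol\alpha):=-G(\boldsymbol\alpha)-\frac\kappa2\|\boldsymbol\alpha\|^2-\mu\|\boldsymbol\alpha\|_0, \tag{$D$}$$

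where $\mathcal F:=\{\boldsymbol\alpha\mid\langle\mathbf y,\boldsymbol\alpha\rangle=0,\ 0\le\alpha_i\le c\}$. For $c=\infty$ and $\kappa=0$, this is $(D_{0/1})$ with the sign reversed. A finite $c$ corresponds to the hinge loss, a positive $\kappa$ to the squared hinge loss, and both together to the Huberized hinge loss.

The parameters are fixed rationals, except that $c$ may be infinite. The input consists of the data.

**Assumption 1.** The data are rational and $\|\mathbf x_i\|\le1$. If $c=\infty$ and $\kappa=0$, they are separable.

The data have *margin* $\gamma>0$ if $y_i(\langle\mathbf u,\mathbf x_i\rangle+b)\ge\gamma$ for all $i$, for some unit vector $\mathbf u$ and some $b$. Summing with weights $\boldsymbol\alpha\in\mathcal F$ gives $\|\mathbf w(\boldsymbol\alpha)\|\ge\gamma\|\boldsymbol\alpha\|_1$, and hence

$$H(\boldsymbol\alpha)\le\frac1{2\gamma^2}-\mu\|\boldsymbol\alpha\|_0. \tag{3}$$

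Under Assumption 1, either $\mathcal F$ is bounded or $-H$ is coercive on it. Since $H$ is upper semicontinuous, its maximum $H^*$ is attained, and $H^*\ge H(0)=0$. An algorithm has *ratio* $\varrho$ if it always returns $\boldsymbol\alpha\in\mathcal F$ with $H(\boldsymbol\alpha)\ge\varrho H^*$.

For $S\subseteq[m]$, let $\boldsymbol\alpha^S$ minimize $G+\frac\kappa2\|\cdot\|^2$ over the points of $\mathcal F$ supported in $S$. Rational convex quadratic programs can be solved exactly in polynomial time [14], so $\boldsymbol\alpha^S$ is computable. If $\boldsymbol\alpha\in\mathcal F$ has support $S$, then

$$H(\boldsymbol\alpha^S)\ge H(\boldsymbol\alpha). \tag{4}$$

By (3) and (4), enumerating all $S$ with $|S|\le1/(2\mu\gamma^2)$ solves $(D)$ on data with margin $\gamma$. This takes time $M^{O(1/\gamma^2)}$.

### 2.3 The threshold

Define

$$\theta_j:=\inf_{0<a\le c}\Big\{\frac\mu a+\frac{(\kappa+j)a}2\Big\},\qquad j=0,1. \tag{5}$$

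We always have $H(\boldsymbol\alpha)\le(1-\theta_0)\|\boldsymbol\alpha\|_1$. If $\theta_0\ge1$, the zero vector is thus optimal for all data. We assume $\theta_0<1$ from now on and define $\rho$ by (2).

**Remark 1.** A support vector of weight $a$ pays $\mu/a+\kappa a/2$ per unit of weight in penalties. If it has unit length and is orthogonal to the other support vectors, it pays a further $a/2$ through $\frac12\|\mathbf w\|^2$. So $\theta_0$ is the best price when the support vectors cancel, and $\theta_1$ is the best price when they are orthogonal.

For data in a ball of radius $R$, translating and rescaling replaces $(\mu,c,\kappa)$ by $(\mu R^2,cR^2,\kappa/R^2)$. The threshold of $(D_{0/1})$ then reads $(1-R\sqrt{2\mu})_+^2$.

## 3 Locally Nice Solutions with a Global Guarantee

This section answers the guarantee question. We solve one convex problem and then merge its light support vectors in pairs.

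For $(D_{0/1})$, the resulting constant is the one suggested by Maurey's argument [7]. To respect the box and the equality constraint, we use pipage rounding [15] instead of sampling. The potential is similar to the continuous $\ell_0$ penalty of [16].

### 3.1 A convex surrogate

Fix a rational $a\in(0,c]$ and an integer $q\ge1$, and put

$$\nu:=1+\frac1q,\qquad\theta:=\frac\mu a+\frac{(\kappa+\nu)a}2.$$

Let $\psi(0):=0$ and $\psi(x):=\mu+\kappa x^2/2$ for $x>0$, so that $H=-G-\sum_i\psi(\alpha_i)$. For $\vartheta\ge0$, let $E_\vartheta(x):=(\kappa x-\vartheta)_+^2/(2\kappa)$, with $E_\vartheta:=0$ when $\kappa=0$. The surrogate is the concave function

$$\widetilde H(\boldsymbol\beta):=(1-\theta)\langle\mathbf 1,\boldsymbol\beta\rangle-\tfrac12\|\mathbf w(\boldsymbol\beta)\|^2-\sum_iE_\theta(\beta_i).$$

Its maximum over $\mathcal F$ is attained under Assumption 1. With slack variables for the positive parts, computing it is a convex quadratic program.

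**Lemma 3.1.** *(i) $\psi(x)\le\theta x+E_\theta(x)$ for $x\ge a$.*

*(ii) $\psi(x)\ge\theta_0x+E_{\theta_0}(x)$ for $0\le x\le c$.*

**Proof.** For $\kappa=0$, (i) follows from $\theta a\ge\mu$ and (ii) from (5). Let $\kappa>0$, and note that

$$\vartheta x+E_\vartheta(x)=\frac{\kappa x^2}2+\frac{\vartheta^2}{2\kappa}\qquad\text{for }x\ge\vartheta/\kappa.$$

(i) Since $\theta\ge\mu/a+\kappa a/2\ge\sqrt{2\mu\kappa}$, the claim holds for $x\ge\theta/\kappa$. The convex function $\mu+\kappa x^2/2-\theta x$ is nonpositive at $a$ and at $\theta/\kappa$, hence also between them.

(ii) For $x\le\theta_0/\kappa$, the claim follows from (5). Suppose $\theta_0/\kappa<x\le c$. As $\theta_0\ge\sqrt{2\mu\kappa}$, we have $c>\sqrt{2\mu/\kappa}$. Hence $\theta_0=\sqrt{2\mu\kappa}$, and equality holds. $\square$

### 3.2 Merging light support vectors

**Lemma 3.2.** *From any rational $\boldsymbol\beta\in\mathcal F$, one can compute in polynomial time an $\boldsymbol\alpha\in\mathcal F$ with $H(\boldsymbol\alpha)\ge\widetilde H(\boldsymbol\beta)-2q\mu$.*

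**Proof.** Let $\phi(x):=\theta x-\nu x^2/2$ on $[0,a]$ and $\phi(x):=\psi(x)$ for $x\ge a$. The two formulas agree at $a$. Put

$$\Pi(\boldsymbol\alpha):=-G(\boldsymbol\alpha)-\sum_i\phi(\alpha_i).$$

Lemma 3.1(i) gives $\Pi(\boldsymbol\beta)\ge\widetilde H(\boldsymbol\beta)$.

Start from $\boldsymbol\alpha=\boldsymbol\beta$, and call $i$ *light* if $0<\alpha_i<a$. Suppose one class contains a set $J$ of $q+1$ light indices. Then

$$\sum_{\{i,j\}\subseteq J}\|\mathbf x_i-\mathbf x_j\|^2=(q+1)\sum_{i\in J}\|\mathbf x_i\|^2-\Big\|\sum_{i\in J}\mathbf x_i\Big\|^2\le(q+1)^2.$$

There are $q(q+1)/2$ pairs, so some pair satisfies $\|\mathbf x_i-\mathbf x_j\|^2\le2\nu$.

Transfer weight between $i$ and $j$, keeping both weights in $[0,a]$. This traces a segment in $\mathcal F$. Along it, $\Pi$ is quadratic with second derivative $2\nu-\|\mathbf x_i-\mathbf x_j\|^2\ge0$. We can therefore move to an endpoint without decreasing $\Pi$, and this lowers the number of light indices. All weights keep a common denominator with $a$ and $\boldsymbol\beta$.

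After at most $m$ steps, at most $2q$ indices are light. For a light weight $x$,

$$\psi(x)-\phi(x)=\mu-\theta x+\tfrac12(\kappa+\nu)x^2\le\mu,$$

while $\psi=\phi$ at all other weights. Hence $H(\boldsymbol\alpha)\ge\Pi(\boldsymbol\alpha)-2q\mu\ge\widetilde H(\boldsymbol\beta)-2q\mu$. $\square$

### 3.3 Attaining the threshold

**Theorem 3.3.** *For every $r$ with $0<r<\sqrt\rho$, problem $(D)$ has a deterministic polynomial-time algorithm with ratio $r^2$. For $(D_{0/1})$, its output is the dual part of a locally nice pair.*

**Proof.** Since $\theta$ can be made arbitrarily close to $\theta_1$, we can choose $a$ and $q$ with

$$\Delta:=1-\theta-r(1-\theta_0)>0.$$

Maximize $\widetilde H$ over $\mathcal F$, apply Lemma 3.2, and let $S_0$ be the support of the result. Return the best $\boldsymbol\alpha^S$, where $S$ ranges over $S_0$ and all sets of size less than the constant $2q/(r\Delta)$.

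Let $\boldsymbol\alpha^*$ be a global solution. If $\|\boldsymbol\alpha^*\|_0<2q/(r\Delta)$, the output is optimal by (4). Otherwise, $H^*\ge0$ gives

$$\|\boldsymbol\alpha^*\|_1\ge\mu\|\boldsymbol\alpha^*\|_0\ge\frac{2q\mu}{r\Delta}.$$

Since $r\le1$ and $\theta\ge\theta_0$, we have $r\boldsymbol\alpha^*\in\mathcal F$ and $E_\theta(rx)\le r^2E_{\theta_0}(x)$. Using Lemma 3.1(ii) in the second line,

$$\begin{aligned}
\widetilde H(r\boldsymbol\alpha^*)&\ge r(1-\theta)\|\boldsymbol\alpha^*\|_1-r^2\Big(\tfrac12\|\mathbf w(\boldsymbol\alpha^*)\|^2+\sum_iE_{\theta_0}(\alpha_i^*)\Big)\\
&\ge r(1-\theta)\|\boldsymbol\alpha^*\|_1+r^2\big(H^*-(1-\theta_0)\|\boldsymbol\alpha^*\|_1\big)\\
&=r^2H^*+r\Delta\|\boldsymbol\alpha^*\|_1\ \ge\ r^2H^*+2q\mu.
\end{aligned}$$

Lemma 3.2 and (4) now give $H(\boldsymbol\alpha^{S_0})\ge r^2H^*$.

For $(D_{0/1})$, every $\boldsymbol\alpha^S$ minimizes $G$ over the feasible points supported in its own support, so Lemma 2.1 applies. $\square$

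**Remark 2.** The enumeration only removes the additive loss $2q\mu$. Without it, the algorithm needs two convex programs and at most $m$ merging steps. It uses only inner products, so it applies to any rational kernel matrix with diagonal entries at most one.

## 4 Optimality of the Threshold

This section proves the matching lower bound. In view of Remark 1, we build data for which it is hard to decide between two extremes. Either a few samples cancel exactly, or even much larger sets of samples do no better than orthogonal vectors.

### 4.1 Agreement games and expanders

An *agreement game* consists of a loopless $d$-regular multigraph on $[N]$ with $d\ge1$, finite alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{e,u}:\Sigma\to\Gamma$ for each edge $e$ and each end $u$ of $e$. An assignment $\sigma:[N]\to\Sigma$ *satisfies* an edge $e$ with ends $u,u'$ if

$$\pi_{e,u}(\sigma(u))=\pi_{e,u'}(\sigma(u')).$$

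The *value* of the game is the largest fraction of edges satisfied by one assignment.

Gap-ETH, in its randomized form, is the following hypothesis. For some $\varepsilon_0>0$, no algorithm running in time $2^{o(k)}$ distinguishes satisfiable 3-CNF formulas in $k$ variables from those in which every assignment violates an $\varepsilon_0$ fraction of the clauses.

**Lemma 4.1.** *Fix $\eta\in(0,1)$. Distinguishing agreement games of value $1$ from those of value at most $\eta$ is NP-hard. Under Gap-ETH, it cannot be done in time $T(N)M^{o(N)}$ for any function $T$, where $M$ is the input length.*

**Proof.** In Label Cover, each edge of a bipartite graph requires the right symbol to equal a prescribed projection of the left symbol. By the PCP theorem [17] and parallel repetition [18], it is NP-hard to distinguish value $1$ from value at most $\eta$. The graph may be taken biregular with right degree at least two [19].

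Join two left vertices once for each common right neighbour, and require their projections to agree. This is a regular agreement game, and value $1$ is preserved. Suppose an assignment satisfies a fraction $p$ of its edges. Give each right vertex the projection of a random neighbour's symbol. In expectation, this satisfies at least a fraction $p$ of the original edges. Hence value at most $\eta$ is also preserved.

The second statement is Manurangsi's theorem [20, Theorem 9] for biregular Label Cover with right degree two. Each right vertex is then an edge between its two neighbours, and the weak agreement value of [20] is the value defined above. $\square$

Taking disjoint copies does not change the value. We may therefore assume that $N$ exceeds any given constant.

**Lemma 4.2** (a special case of Alon's construction [21]). *For every even $t\ge4$ and all sufficiently large $N$, one can construct in polynomial time a $t$-regular graph on $[N]$ whose adjacency matrix has norm at most $3\sqrt t$ on $\mathbf 1^\perp$.*

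### 4.2 Hiding a sparse cancellation

The next lemma combines three known devices. Encoding Label Cover by indicator vectors goes back to [22]. Grouping vertices along an expander is used in fortification [23]. Bounding cancellation in the $\ell_1$ norm through expansion is in the spirit of [24]. Here they yield the sharp constant in (6), with a cancelling set of only $2N$ samples.

**Lemma 4.3.** *For every $\delta\in(0,1)$ and $L\ge1$, there is $\eta\in(0,1)$ with the following property. From an agreement game on sufficiently many vertices $N$, one can construct in polynomial time rational unit vectors $\mathbf v_i$ with labels $y_i$ such that:*

*(i) If the value is $1$, some set $S$ with $N$ indices from each class satisfies $\sum_{i\in S}y_i\mathbf v_i=0$.*

*(ii) If the value is at most $\eta$, every $\boldsymbol\alpha\ge0$ with $0<\|\boldsymbol\alpha\|_0\le LN$ satisfies*

$$\Big\|\sum_i\alpha_iy_i\mathbf v_i\Big\|^2\ge(1-\delta)^2\,\frac{\|\boldsymbol\alpha\|_1^2}{\|\boldsymbol\alpha\|_0}. \tag{6}$$

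**Proof.** Choose an even $t\ge18/\delta$, and put

$$\ell:=\frac{16tL}{\delta^2},\qquad\eta:=\frac{\delta^2}{8\ell^2},\qquad h:=dt^2.$$

Let $W$ be the adjacency matrix from Lemma 4.2. The *block* $B_j\subseteq[N]$ is the neighbourhood of $j$ in that graph. Each block has $t$ vertices, and each vertex lies in $t$ blocks. The proof has four steps.

*Step 1: Construction and proof of (i).* A *test* is a tuple $\tau=(e,u,u',j,k)$. Here $e$ is an edge of the game, $(u,u')$ is an ordering of its ends, $u\in B_j$ and $u'\in B_k$. We call $j$ its first block and $k$ its second block. Every edge occurs in $2t^2$ tests. Every block is the first block of $h$ tests and the second block of $h$ tests, so there are $Nh$ tests.

There is one sample $i=(y,j,\sigma)$ for every label $y$, block $j$ and map $\sigma:B_j\to\Sigma$. Its 0/1 vector $\mathbf b_i$ has coordinates indexed by pairs $(\tau,g)$ with $g\in\Gamma$, and is defined as follows.

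- A sample $(+1,j,\sigma)$ has a one at $(\tau,\pi_{e,u}(\sigma(u)))$ for each test $\tau$ with first block $j$.
- A sample $(-1,k,\sigma)$ has a one at $(\tau,\pi_{e,u'}(\sigma(u')))$ for each test $\tau$ with second block $k$.

All other entries are zero, so $\mathbf b_i$ has exactly $h$ ones. Let $\mathbf v_i$ be the concatenation of $h$ copies of $\mathbf b_i/h$. It is a rational unit vector, and

$$\Big\|\sum_i\alpha_iy_i\mathbf v_i\Big\|^2=\frac1h\Big\|\sum_i\alpha_iy_i\mathbf b_i\Big\|^2. \tag{7}$$

The construction has polynomial size because $t$ is constant.

Suppose $\sigma^*$ satisfies every edge, and let $S$ consist of the $2N$ samples $(y,j,\sigma^*|_{B_j})$. In each test, exactly one positive and one negative member of $S$ have a one, and they have it in the same coordinate. This proves (i).

*Step 2: Few tests allow cancellation.* Now let the value be at most $\eta$, and let $\boldsymbol\alpha$ be as in (ii). Define the lists

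$$\Lambda_u:=\{\sigma(u)\mid\alpha_{(y,j,\sigma)}>0,\ u\in B_j\}.$$

Then $\sum_u|\Lambda_u|\le tLN$. Call an edge $e$ with ends $u,u'$ *live* if $\pi_{e,u}(\Lambda_u)$ meets $\pi_{e,u'}(\Lambda_{u'})$. Call a test live if its edge is live.

At most $tLN/\ell$ lists are longer than $\ell$. By regularity, their vertices meet at most a fraction $2tL/\ell=\delta^2/8$ of the edges.

Choose a symbol uniformly and independently from each nonempty list, and assign the other vertices arbitrarily. Every remaining live edge is satisfied with probability at least $\ell^{-2}$. These edges therefore form a fraction at most $\eta\ell^2=\delta^2/8$ of all edges. Altogether, at most $\delta^2Nh/4$ tests are live.

*Step 3: Live tests cannot concentrate.* For $A,A'\subseteq[N]$, let $Z(A,A')$ count the live tests with first block in $A$ and second block in $A'$. We claim that

$$Z(A,A')\le\delta hx,\qquad\text{where }x:=\tfrac12(|A|+|A'|). \tag{8}$$

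If $x>\delta N/2$, this follows from Step 2.

Suppose $x\le\delta N/2$, and let $C$ be the adjacency matrix of the game. The number of all tests with first block in $A$ and second block in $A'$ is $\mathbf 1_A^\top WCW\mathbf 1_{A'}$. The symmetric matrix $WCW$ has eigenvalue $h$ on $\mathbf 1$. On $\mathbf 1^\perp$, its norm is at most $9td\le\delta h/2$. Hence

$$Z(A,A')\le h\Big(\frac{|A||A'|}N+\frac\delta2\sqrt{|A||A'|}\Big)\le hx\Big(\frac xN+\frac\delta2\Big)\le\delta hx.$$

*Step 4: Proof of (ii).* Put

$$X:=\sum_{y_i=1}\alpha_i\mathbf b_i,\qquad Y:=\sum_{y_i=-1}\alpha_i\mathbf b_i,\qquad P_j^\pm:=\sum_\sigma\alpha_{(\pm1,j,\sigma)}.$$

For a test $\tau$ with blocks $j,k$, we have $\sum_gX_{\tau,g}=P_j^+$ and $\sum_gY_{\tau,g}=P_k^-$. So $\sum_g\min\{X_{\tau,g},Y_{\tau,g}\}$ is at most $\min\{P_j^+,P_k^-\}$, and it vanishes unless $\tau$ is live. Applying (8) to level sets gives

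$$\sum_{\tau,g}\min\{X_{\tau,g},Y_{\tau,g}\}\le\int_0^\infty Z\big(\{j\mid P_j^+>s\},\{k\mid P_k^->s\}\big)\,ds\le\frac{\delta h}2\|\boldsymbol\alpha\|_1.$$

Since $\|X\|_1+\|Y\|_1=h\|\boldsymbol\alpha\|_1$, it follows that

$$\|X-Y\|_1\ge(1-\delta)h\|\boldsymbol\alpha\|_1.$$

The vector $X-Y$ has at most $h\|\boldsymbol\alpha\|_0$ nonzero entries. By the Cauchy–Schwarz inequality,

$$\|X-Y\|^2\ge(1-\delta)^2h\,\frac{\|\boldsymbol\alpha\|_1^2}{\|\boldsymbol\alpha\|_0}.$$

Together with (7), this is (6). $\square$

### 4.3 Matching the upper and lower bounds

We now add one coordinate that separates the classes.

**Theorem 4.4.** *Fix parameters with $\theta_0<1$, and let $\varepsilon>0$. The following hold for $(D)$, even on separable data in the unit ball.*

*(i) It is NP-hard to achieve ratio $\rho+\varepsilon$.*

*(ii) Under Gap-ETH, no algorithm achieves ratio $\rho+\varepsilon$ on data with a given margin $\gamma$ in time $T(\gamma)M^{o(1/\gamma^2)}$, for any function $T$.*

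*(iii) If $\theta_1>1$, it is NP-hard to decide whether $H^*>0$.*

**Proof.** By (5), a rational $\bar a\in(0,c]$ can be chosen so that

$$\omega:=1-\frac\mu{\bar a}-\frac{\kappa\bar a}2$$

is positive and arbitrarily close to $1-\theta_0$. We may thus fix $\bar a$ and a rational $\delta\in(0,1)$ with

$$\frac{\big(1-(1-\delta)^4\theta_1\big)_+^2}{(1-\delta)\omega^2}<\rho+\varepsilon. \tag{9}$$

Apply Lemma 4.3 with this $\delta$ and an integer $L\ge\bar a/(\mu(1-\delta)\omega)$. For a game on $N$ vertices, put

$$\bar p:=2N\bar a,\qquad V:=\frac{\omega\bar p}2,\qquad\gamma:=\frac1{\lceil\sqrt{\bar p/\omega}\,\rceil}.$$

For large $N$, we have $\gamma\le\delta$ and

$$(1-\delta)\,\omega/\bar p\le\gamma^2\le\omega/\bar p. \tag{10}$$

Take $\mathbf x_i:=[y_i\gamma;\,(1-\delta)\mathbf v_i]$. These points lie in the unit ball, and their first coordinate gives margin $\gamma$. For $\boldsymbol\alpha\ge0$,

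$$\|\mathbf w(\boldsymbol\alpha)\|^2=\gamma^2\|\boldsymbol\alpha\|_1^2+(1-\delta)^2\Big\|\sum_i\alpha_iy_i\mathbf v_i\Big\|^2. \tag{11}$$

*If the game has value $1$*, take $S$ from Lemma 4.3(i). Then $\bar a\mathbf 1_S$ is feasible. By (10) and (11),

$$H^*\ge H(\bar a\mathbf 1_S)=\omega\bar p-\tfrac12\gamma^2\bar p^2\ge V.$$

*If the game has value at most $\eta$*, let $\boldsymbol\alpha\ne0$ be feasible. Write $p:=\|\boldsymbol\alpha\|_1$ and $s:=\|\boldsymbol\alpha\|_0$. When $s>LN$, (3) and (10) give

$$H(\boldsymbol\alpha)\le\frac{N\bar a}{(1-\delta)\omega}-\mu LN\le0.$$

When $s\le LN$, the mean weight $a:=p/s$ lies in $(0,c]$, and $\|\boldsymbol\alpha\|^2\ge pa$. By (6), (11) and (5),

$$\begin{aligned}
H(\boldsymbol\alpha)&\le p-\tfrac12\gamma^2p^2-p\Big(\frac\mu a+\frac{(\kappa+(1-\delta)^4)a}2\Big)\\
&\le p\big(1-(1-\delta)^4\theta_1\big)-\tfrac12\gamma^2p^2\\
&\le\frac{\big(1-(1-\delta)^4\theta_1\big)_+^2}{2\gamma^2}.
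\end{aligned}$$

The last expression is nonnegative, so it bounds $H^*$. By (9) and (10), $H^*<(\rho+\varepsilon)V$.

An algorithm with ratio $\rho+\varepsilon$ therefore distinguishes the two kinds of games. The reduction takes polynomial time, $\gamma$ depends only on $N$, and $1/\gamma^2=\Theta(N)$. Lemma 4.1 gives (i) and (ii).

For (iii), also require $(1-\delta)^4\theta_1\ge1$. Then $H^*\ge V>0$ in the first case and $H^*=0$ in the second. $\square$

**Remark 3.** Unless P = NP, Theorems 3.3 and 4.4 divide the parameters into three regimes.

- For $\theta_1<1$, the supremum of the polynomial-time ratios is exactly $\rho\in(0,1)$.
- For $\theta_0<1\le\theta_1$, no positive constant ratio is possible.
- For $\theta_0\ge1$, the problem is trivial.

In particular, $(D_{0/1})$ admits a constant ratio if and only if $\mu<1/2$. At $\mu=1/8$, its threshold is $1/4$.

## 5 Implications to Local Duality

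We return to $(D_{0/1})$, where $\rho=(1-\sqrt{2\mu})_+^2$. There are two natural ways to strengthen Lemma 2.1. One may start from a global primal solution, or one may demand more than local optimality of the dual. Neither passes the threshold.

**Corollary 5.1.** *Fix rational $\lambda,\mu>0$ and $\varepsilon>0$. Achieving ratio $\rho+\varepsilon$ for $(D_{0/1})$ remains NP-hard when a global solution of $(P_{0/1})$ is part of the input.*

**Proof.** In the data of Theorem 4.4, replace each sample by $\lfloor1/(2\lambda\gamma^2)\rfloor+1$ copies. The size remains polynomial. Merging the weights of copies preserves feasibility and $G$, and does not increase $\|\boldsymbol\alpha\|_0$. So $H^*$ is unchanged.

Any primal point that violates a margin constraint now costs more than $1/(2\gamma^2)$. The hard-margin solution costs at most $1/(2\gamma^2)$. It is therefore a global solution of $(P_{0/1})$, and the reduction can compute it in polynomial time. $\square$

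**Proposition 5.2.** *For every $\mu,\varepsilon>0$ and integer $K\ge1$, there are separable data in the unit ball and a locally nice pair with dual part $\boldsymbol\alpha^\circ$ such that:*

*(i) $H(\boldsymbol\alpha^\circ)\le(\rho+\varepsilon)H^*$.*

*(ii) $H(\boldsymbol\alpha)\le H(\boldsymbol\alpha^\circ)$ for every feasible $\boldsymbol\alpha$ with at most $K$ support vectors outside the support of $\boldsymbol\alpha^\circ$.*

**Proof.** Take $\delta\in(0,1)$, an integer $N\ge K/\delta$ and $0<\gamma\le\delta$. Each class has $N$ *planted* samples and more than $1/(2\mu\gamma^2)$ *decoys*. Give every sample its own standard basis vector $\mathbf e_i$.

For a decoy, put $\mathbf v_i:=(1-\delta)\mathbf e_i$. For a planted sample, put $\mathbf v_i:=\mathbf e_i-\bar{\mathbf e}$, where $\bar{\mathbf e}$ is the mean of the $N$ planted basis vectors of its class. Set $\mathbf x_i:=[y_i\gamma;(1-\delta)\mathbf v_i]$. These points lie in the unit ball and satisfy (3) and (11).

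The planted vectors of each class sum to zero. Giving each planted sample weight $1/(2N\gamma^2)$ shows that

$$H^*\ge\frac{1-4\mu N\gamma^2}{2\gamma^2}.$$

Let $\boldsymbol\alpha^\circ$ maximize $H$ over the feasible points supported on decoys. It minimizes $G$ over the feasible points supported in its own support, so it belongs to a locally nice pair. From (11) and the inequality $\mu+\frac12(1-\delta)^4x^2\ge(1-\delta)^2\sqrt{2\mu}\,x$, we get

$$H(\boldsymbol\alpha^\circ)\le\frac{\big(1-(1-\delta)^2\sqrt{2\mu}\big)_+^2}{2\gamma^2}.$$

Choosing $\delta$ small, then $N$, and then $\gamma$ small proves (i).

For (ii), we may assume $H(\boldsymbol\alpha)>0$. Then $\|\boldsymbol\alpha\|_0<1/(2\mu\gamma^2)$ by (3). Let $\boldsymbol\beta$ be the planted part of $\boldsymbol\alpha$ in one class. It has at most $K$ nonzero entries, so its contribution to $\|\sum_i\alpha_iy_i\mathbf v_i\|^2$ is

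$$\|\boldsymbol\beta\|^2-\frac{\|\boldsymbol\beta\|_1^2}N\ge(1-\delta)\|\boldsymbol\beta\|^2.$$

There are enough unused decoys of the same class to receive these weights, and there they contribute $(1-\delta)^2\|\boldsymbol\beta\|^2$. Making this move in both classes does not decrease $H$ and gives a feasible point supported on decoys. Hence $H(\boldsymbol\alpha)\le H(\boldsymbol\alpha^\circ)$. $\square$

## 6 Conclusions

The question in [5] of how efficiently $(D_{0/1})$ can be solved has a sharp worst-case answer. Locally nice pairs can be computed with any ratio below $(1-\sqrt{2\mu})_+^2$, and no larger ratio than this is possible unless P = NP. Under Gap-ETH, the choice is essentially between rounding a convex SVM and enumerating supports. The same holds, with the constant (2), for the regularized duals that apply to nonseparable data.

The hard instances are high-dimensional and use the linear kernel. We do not know whether a particular nonlinear kernel, such as the Gaussian kernel, permits a better ratio.
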